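# Peer Effects Estimators with Group Effects under Arbitrary Group Sizes and Unrestricted Group Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear-in-means peer effects model with random group effects. Kuersteiner, Prucha and Zeng (2023) prove consistency and asymptotic normality of its quasi maximum likelihood estimator (QMLE) when group sizes are bounded, the number of variance types is fixed, and nonvanishing shares of groups differ in size or variance. We relax all three restrictions. We prove a finite sample risk bound for the QMLE that holds for every configuration of sizes and types. With a bounded number of parameters, it yields a condition that is sufficient for consistency of the QMLE and, under Gaussian errors, necessary for uniform consistency of any estimator. Asymptotic normality, Gaussian efficiency and valid inference extend to unbounded group sizes, slowly growing information and a growing number of types. Finally, we give every group its own unknown variance. For groups of four or more we construct a GMM estimator that needs no type labels. It remains root-$N$ consistent in the earlier designs, and its rate is minimax when groups have a fixed common size.

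## 1 Introduction

Outcomes within a group may be correlated because members influence one another or because they share an unobserved shock (Manski, 1993). Lee (2007) separates the two through variation in group size. Graham (2008) does so by contrasting within and between variances. Kuersteiner, Prucha and Zeng (2023), henceforth KPZ, combine both sources in a random effects QMLE.

Theorems 4.1–4.3 of KPZ establish consistency, root-$N$ normality and valid inference. They require bounded group sizes and a fixed number $J$ of observed variance types. They also require two size-type cells, each with a positive limiting share, that differ in exactly one of size and variance. KPZ explicitly exclude the case in which each group has its own variance.

We first show that the accuracy of the QMLE is governed by an explicit information function with a within, a between and a covariate component. The resulting risk bound restricts neither group sizes nor type shares, and it leads to a necessary and sufficient condition for consistency. We then prove asymptotic normality and validity of sandwich standard errors. The information may diverge arbitrarily slowly, and in strongly identified designs with balanced types any $J=o(N^{1/2})$ is allowed. For unrestricted group variances we derive fourth order moment conditions that identify the peer effect from latent heteroscedasticity, and we find the smallest amount of heteroscedasticity that suffices.

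Our results are related to work on large groups and dense networks. Lee (2004, 2007), Hillier and Martellosio (2018), Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that many peers can slow or prevent estimation. They do not treat the random effects QMLE with estimated type variances. Zeng (2026), building on Kelejian and Prucha (2010) and Lin and Lee (2010), allows unknown heteroscedasticity, but maintains a bounded average group size and excludes group level shocks.

Several ingredients have precedents. Higher order cumulants were used to identify social multipliers by Pereda-Fernández (2017). Identification through heteroscedasticity appears in Rigobon (2003) and, with unobserved regimes, in Lewis (2021). Our fourth order moments are versions of the symmetric statistics of Tukey (1950). The threshold for latent heteroscedasticity parallels the one for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

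Section 2 describes the identifying variation without covariates. Section 3 adds covariates and defines the estimators. Section 4 states the results, and Section 5 applies them to specific designs. The appendix contains all proofs.

## 2 Identifying Variation with Random Group Effects

Group $r=1,\dots,R$ has $m_r\ge2$ members and type $D_r\in\{1,\dots,J\}$. Put $n_r=m_r-1$ and $N=\sum_r m_r$. Type $j$ contains $R_j\ge1$ groups and $N_j$ individuals. The design is nonstochastic. The design, the true parameters and the error distributions may all change with $N$.

Without covariates the model is
$$y_{ir}=\lambda_0\bar y_{(-i)r}+\alpha_r+\epsilon_{ir},$$
where $\bar y_{(-i)r}$ is the mean outcome of the other members. Let $\theta=(\lambda,\sigma_\alpha^2,\sigma^2_{\epsilon,1},\dots,\sigma^2_{\epsilon,J})'$, with true value $\theta_0$.

**Assumption 1.** The $\alpha_r$ and $\epsilon_{ir}$ are mutually independent, with mean zero and uniformly bounded fourth moments. Their variances are $\sigma_{\alpha0}^2$ and $\sigma_r^2:=\sigma^2_{\epsilon0,D_r}$.

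**Assumption 2.** We have $\theta_0\in\Theta=\Lambda\times[\underline a_\alpha,\bar a_\alpha]\times[\underline a_\epsilon,\bar a_\epsilon]^J$. The compact set $\Lambda\subset(-1,1)$ and the finite bounds $0\le\underline a_\alpha<\bar a_\alpha$ and $0<\underline a_\epsilon<\bar a_\epsilon$ are fixed. Either $\underline a_\alpha>0$ or group sizes are bounded.

Throughout, $c$ and $C$ are positive constants that depend only on the bounds in the assumptions in force. We write $x\asymp y$ if $cy\le x\le Cy$.

For a trial value $\theta$ define
$$d=\lambda-\lambda_0,\qquad a=\frac{1-\lambda}{1-\lambda_0},\qquad b_r=\frac{n_r+\lambda}{n_r+\lambda_0},$$
$$c_\alpha=a^2\sigma_{\alpha0}^2-\sigma_\alpha^2,\qquad \psi_r(\lambda)=\frac{\sigma_r^2(a+b_r)}{n_r+\lambda_0}.$$
We measure the variation available within and between groups by
$$\mathcal I^w=\sum_{j=1}^J\Big(\sum_{r:D_r=j}\frac1{n_r}-\frac{R_j^2}{N_j-R_j}\Big),\qquad \mathcal I^b(\lambda)=\min_{x}\sum_{r=1}^R(\psi_r(\lambda)-x)^2 .$$

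Let $u_1,\dots,u_4$ stand for the residuals $y_{ir}-\lambda\bar y_{(-i)r}$ of distinct members of group $r$. Let $\langle\cdot\rangle_r$ denote the average over all ordered choices of the members involved. The moment function in equation (8) of KPZ, which adapts Graham's, equals
$$\nu_r^{(1)}=\langle u_1u_2-\sigma_\alpha^2\rangle_r .$$

**Lemma 2.1.** *Under Assumptions 1 and 2, $E\nu_r^{(1)}=c_\alpha+(a-1)\psi_r(\lambda)$. Moreover, uniformly in $\lambda\in\Lambda$:*

*(i) If $J=1$, then $\mathcal I^b(\lambda)\le C\mathcal I^w$.*

*(ii) If all groups have size $m$, then $\mathcal I^w=0$ and $\mathcal I^b(\lambda)\asymp m^{-2}\min_x\sum_r(\sigma_r^2-x)^2$.*

*(iii) If group sizes are bounded, then $\mathcal I^w\le C\mathcal I^b(\lambda)$.*

*(iv) Under the assumptions of KPZ, $\mathcal I^b(\lambda)\ge cN$ for large $N$.*

The mean of $\nu_r^{(1)}$ vanishes at the truth and otherwise depends on $\sigma_r^2$. Without type labels we therefore need an instrument for $\sigma_r^2$. When $m_r\ge4$, the squared difference of two other residuals provides one. It introduces a kurtosis term, which we remove with a further moment:
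$$\nu_r^{(2)}=\tfrac12\big\langle(u_1u_2-\sigma_\alpha^2)(u_3-u_4)^2\big\rangle_r,\qquad \nu_r^{(3)}=\big\langle u_1(u_2-u_3)^2(u_2-u_4)\big\rangle_r .$$

**Lemma 2.2.** *Let Assumptions 1 and 2 hold, let $m_r\ge4$, and put $\pi_r=1/(n_r+\lambda)$. All three moment functions have mean zero at the truth. At every $\theta\in\Theta$,*
$$\big(E\nu_r^{(1)}\big)^2=c_\alpha E\nu_r^{(1)}+\big[(a^2-1)\pi_r+(a-1)^2(1-\lambda)\pi_r^2\big]\big[E\nu_r^{(2)}-(a-1)\pi_rE\nu_r^{(3)}\big].\tag{1}$$

After summing (1) over groups, five aggregate moments control $\sum_r(E\nu_r^{(1)})^2$. This holds however many sizes and variances occur.

## 3 General Model

Let $\iota_r$ be the $m_r$-vector of ones and $W=\operatorname{diag}_r\{(\iota_r\iota_r'-I)/n_r\}$. The full model is
$$Y=\lambda_0WY+Z\beta_0+U,\qquad u_{ir}=\alpha_r+\epsilon_{ir}.$$
The rows $z_{ir}$ of $Z$ may contain individual, contextual and group level covariates.

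**Assumption 3.** $Z$ is nonstochastic and has full column rank $k\ge0$.

For $s=(s_0,\dots,s_J)\in\mathbb R^{J+1}$ let $\Omega(s)=\operatorname{diag}_r\{s_{D_r}I+s_0\iota_r\iota_r'\}$. Write $\Omega(\theta)$ for its value at the variance components of $\theta$, and $\Omega_0=\Omega(\theta_0)$. Let $\delta=(\theta',\beta')'$ and $U(\delta)=(I-\lambda W)Y-Z\beta$. The QMLE $\hat\delta$ maximizes, over $\Theta\times\mathbb R^k$,
$$\ln L(\delta)=\ln|I-\lambda W|-\tfrac12\ln|\Omega(\theta)|-\tfrac12U(\delta)'\Omega(\theta)^{-1}U(\delta).$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. Put
$$G=W(I-\lambda_0W)^{-1},\qquad \tilde Z=\Omega_0^{-1/2}Z,\qquad\gamma=G\tilde Z\beta_0 .$$
The discrepancies between $\delta$ and $\delta_0$ in second and first moments are
$$\Delta=(I-dG)^2-\Omega_0^{-1}\Omega(\theta),\qquad \xi=d\gamma+\tilde Z(\beta-\beta_0).$$
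Our loss function is $K(\delta)=\frac12\|\Delta\|^2+\|\xi\|^2$. Appendix C.1 shows that $K(\delta)\asymp E[\ln L(\delta_0)-\ln L(\delta)]$.

Let $\mathcal V=\{\Omega_0^{-1}\Omega(s):s\in\mathbb R^{J+1}\}$. Let $g$ and $h$ be the residuals from the Frobenius projections of $G$ and $G^2$ on $\mathcal V$. Let $\eta$ be the residual from projecting $\gamma$ on the columns of $\tilde Z$. The information function is
$$\mathcal I(\lambda)=\tfrac12\|2g-dh\|^2+\|\eta\|^2 .$$
Its value $\mathcal I_0=\mathcal I(\lambda_0)$ is the Gaussian Fisher information for $\lambda$ when the other parameters are unknown. Denote its minimum and maximum on $\Lambda$ by $\underline{\mathcal I}$ and $\overline{\mathcal I}$. Finally, let
$$p=J(k+1),\qquad n_*=\min(R,N_1,\dots,N_J).$$

**Lemma 3.1.** *Let Assumptions 1–3 hold.*

*(a) For given $\lambda$, the minimum of $K(\delta)$ over $\beta$ and all real variance components is $d^2\mathcal I(\lambda)$. The minimizer satisfies $\|\theta-\theta_0\|_\infty\le C|d|$.*

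*(b) Uniformly on $\Lambda$, $\ \mathcal I(\lambda)\asymp\mathcal I^w+\mathcal I^b(\lambda)+\|\eta\|^2$.*

*(c) For every $\delta\in\Theta\times\mathbb R^k$,*
$$\|\theta-\theta_0\|_\infty\le C\big(|d|+\sqrt{K(\delta)/n_*}\big),\qquad\|\tilde Z(\beta-\beta_0)\|\le\sqrt{K(\delta)}+|d|\,\|\gamma\|.$$

In particular, Lemma 2.1 gives $\overline{\mathcal I}\asymp\underline{\mathcal I}$ whenever $J=1$ or all groups have the same size.

Our second estimator concerns only $\vartheta=(\lambda,\sigma_\alpha^2,\beta')'$. Put $\Omega_*=\operatorname{diag}_r\{I+\iota_r\iota_r'\}$ and $\mathcal H=\sum_rn_r^{-2}$. Let the columns of $X$ be a basis of the column space of $[Z,WZ]$, normalized by $X'\Omega_*^{-1}X=I$. Compute the $\nu_r^{(l)}$ from the residuals $U(\delta)$ and set
$$q(\vartheta)=\begin{pmatrix}X'\Omega_*^{-1}U(\delta)\\[2pt] R^{-1/2}\sum_r\nu_r^{(1)}\\[2pt] \mathcal H^{-1/2}\sum_r\big(\pi_r\nu_r^{(2)},\ \pi_r^2\nu_r^{(2)},\ \pi_r^2\nu_r^{(3)},\ \pi_r^3\nu_r^{(3)}\big)'\end{pmatrix}=\sum_rq_r(\vartheta),$$
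where $q_r$ is the contribution of group $r$. The GMM estimator $\tilde\vartheta$ minimizes $\|q(\vartheta)\|$ over $\Lambda\times[\underline a_\alpha,\bar a_\alpha]\times\mathcal B$, with $\mathcal B\subset\mathbb R^k$ fixed and compact.

## 4 Theoretical Results

The first theorem needs no further conditions on the design.

**Theorem 4.1.** *Let Assumptions 1–3 hold.*

*(a) In every sample, $EK(\hat\delta)\le Cp$. In particular, $E(\hat\lambda-\lambda_0)^2\le Cp/\underline{\mathcal I}$.*

*(b) Let $p$ be bounded. Then $\hat\lambda-\lambda_0\to_p0$ if*
$$\inf\{K(\delta):\delta\in\Theta\times\mathbb R^k,\ |\lambda-\lambda_0|\ge x\}\to\infty\quad\text{for every }x>0.\tag{2}$$
*If (2) fails and the errors are Gaussian, there is a sequence $\delta_1\in\Theta\times\mathbb R^k$ such that no estimator of $\lambda$ is consistent under both $\delta_0$ and $\delta_1$.*

*(c) Let $p$ be bounded, let $\overline{\mathcal I}\le C\underline{\mathcal I}$, and let $\Theta$ contain a $\|\cdot\|_\infty$-ball of fixed radius around $\theta_0$. Then (2) is equivalent to $\mathcal I_0\to\infty$, and $E(\hat\lambda-\lambda_0)^2\le C/(1+\mathcal I_0)$. Moreover, there is an admissible $\delta_1$ with $K(\delta_1)\le C$ such that, under Gaussian errors, every estimator of $\lambda$ has mean squared error at least $c/(1+\mathcal I_0)$ at $\delta_0$ or at $\delta_1$.*

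For the limiting distribution we strengthen the conditions on the errors, and we require that no single observation dominates. Let
$$\omega=\|\Omega_0^{1/2}\eta\|_\infty,\qquad \ell=\max_{i,r}z_{ir}(\tilde Z'\tilde Z)^{-1}z_{ir}'.$$
Both are zero without covariates.

**Assumption 4.** (a) $\Theta$ contains a $\|\cdot\|_\infty$-ball of fixed radius around $\theta_0$.

(b) The errors have uniformly bounded moments of order $4+2\tau$ for some $\tau\in(0,1]$. The third and fourth cumulants of $\epsilon_{ir}$ depend only on $D_r$, and those of $\alpha_r$ do not depend on $r$.

(c) The covariance matrix of $(\epsilon_{ir},\epsilon_{ir}^2)$ has eigenvalues bounded away from zero. Unless group sizes are bounded, the same holds for $(\alpha_r,\alpha_r^2)$.

**Assumption 5.**
$$p\left(\frac{\overline{\mathcal I}^{1/2}}{\underline{\mathcal I}}+\frac1{n_*}+\frac{\omega}{\mathcal I_0^{1/2}}+\ell\right)\to0 .$$

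If $p$ is bounded and $\overline{\mathcal I}\asymp\underline{\mathcal I}$, the first term requires only $\mathcal I_0\to\infty$. By Theorem 4.1(c) this is already needed for consistency.

Let $\Gamma$ be the negative expected Hessian of $\ln L$ at $\delta_0$, let $\Upsilon$ be the variance of the score, and put $\Xi=\Gamma^{-1}\Upsilon\Gamma^{-1}$.

**Theorem 4.2.** *Let Assumptions 1–5 hold.*

*(a) We have $\Xi_{\lambda\lambda}\asymp1/\mathcal I_0$ and $\Xi_{\lambda\lambda}^{-1/2}(\hat\lambda-\lambda_0)\to_dN(0,1)$. With Gaussian errors $\Xi_{\lambda\lambda}$ equals the Cramér–Rao bound $1/\mathcal I_0$.*

*(b) If also $p$ is bounded and $R^{1/2}/\underline{\mathcal I}\to0$, then $(w'\Xi w)^{-1/2}w'(\hat\delta-\delta_0)\to_dN(0,1)$ for every sequence of nonrandom vectors $w\ne0$.*

To estimate $\Xi$ we use the moment estimators of KPZ, written for cumulants and weighted by group size. Let $\bar u_r$ be the group mean of $u_{ir}$ and $M_{s,r}=m_r^{-1}\sum_i(u_{ir}-\bar u_r)^s$. Define
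$$f_r^{(3)}=\begin{cases}m_r^2M_{3,r}/(n_r^2-n_r),&m_r\ge3,\\4M_{2,r}\bar u_r,&m_r=2,\end{cases}\qquad f_r^{(4)}=\frac{m_r^4M_{4,r}-3m_r^2n_r^2\sigma_r^4}{n_r^4+n_r},$$
$$f_{\alpha,r}^{(3)}=\bar u_r^3-\frac{f_r^{(3)}}{m_r^2},\qquad f_{\alpha,r}^{(4)}=\bar u_r^4-3\Big(\sigma_{\alpha0}^2+\frac{\sigma_r^2}{m_r}\Big)^2-\frac{f_r^{(4)}}{m_r^3}.$$
By additivity of cumulants, these are unbiased for the third and fourth cumulants of $\epsilon_{ir}$ and $\alpha_r$.

We evaluate $N_j^{-1}\sum_{r:D_r=j}m_rf_r^{(s)}$ and $R^{-1}\sum_rf_{\alpha,r}^{(s)}$ at the QML residuals and variances. We truncate the results to a fixed interval containing the true cumulants, a step that can be omitted if $J$ is bounded. Substituting these estimates and $\hat\delta$ into formulas (A.1) and (C.2) below gives $\hat\Xi$.

**Theorem 4.3.** *Under the respective conditions of Theorem 4.2, both normal limits hold with $\hat\Xi$ in place of $\Xi$.*

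Under the assumptions of KPZ, $p$ and $\omega$ are bounded, $\ell=O(1/N)$, and $n_*\asymp\underline{\mathcal I}\asymp\overline{\mathcal I}\asymp N$. Lemma 3.1 then gives $K(\delta)\ge cN\|\delta-\delta_0\|^2$. Our three theorems therefore contain theirs, apart from the weights in the cumulant averages. They also sharpen consistency to $E\|\hat\delta-\delta_0\|^2\le C/N$, including on the boundary of $\Theta$.

We now give each group its own variance.

**Assumption 6.** Each group is its own type, so $J=R$, and $m_r\ge4$. The errors have uniformly bounded eighth moments. The dimension $k$ is fixed, the entries of $Z$ are bounded, and $\beta_0\in\mathcal B$.

**Theorem 4.4.** *Let Assumptions 1–3 and 6 hold.*

*(a) For arbitrary group sizes,*
$$\tilde\lambda-\lambda_0=O_p\big(\underline{\mathcal I}^{-1/2}+\mathcal H^{1/2}/\underline{\mathcal I}\big),$$
*uniformly over designs, parameters and error distributions satisfying the assumptions.*

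*(b) Suppose that group sizes are bounded, $\underline{\mathcal I}\ge cN$, $Z'Z\succeq cNI$ and $\|X\|_\infty\to0$. Suppose the parameter space contains a ball of fixed radius around $\vartheta_0$. With $\tilde D=\partial q(\tilde\vartheta)/\partial\vartheta'$, there are bounded nonrandom matrices $\Psi_N$ such that*
$$N(\tilde D'\tilde D)^{-1}\tilde D'\Big(\sum_rq_r(\tilde\vartheta)q_r(\tilde\vartheta)'\Big)\tilde D(\tilde D'\tilde D)^{-1}-\Psi_N\to_p0 .$$
*Along every subsequence on which $\Psi_N\to\Psi$, we have $\sqrt N(\tilde\vartheta-\vartheta_0)\to_dN(0,\Psi)$.*

*(c) Let all groups have the same fixed size, let $k=0$, let the errors be Gaussian, and let $\Lambda$ have an interior point. For large $R$ and $0<t\le cR$, every estimator $\check\lambda$ satisfies*
$$\sup_{\theta_0\in\Theta:\ \underline{\mathcal I}\ge t}\Pr\big(|\check\lambda-\lambda_0|\ge c\min\{1,\sqrt R/t\}\big)\ge1/8 .$$

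In the setting of (c), the bounds in (a) and (c) match. By Lemma 2.1(ii), $\lambda$ can thus be estimated consistently, uniformly over variances with $\min_x\sum_r(\sigma_r^2-x)^2\ge t$, if and only if $t/\sqrt R\to\infty$.

By Lemma 2.1(iii), discarding the type labels does not change the order of $\underline{\mathcal I}$ when sizes are bounded. Given eighth moments and $\beta_0\in\mathcal B$, $\tilde\lambda$ is therefore root-$N$ consistent in every KPZ design with groups of four or more, even if the types are unobserved.

## 5 Examples

The following designs have no covariates. The orders follow from Lemmas 2.1 and 3.1, and $m$ may grow with $R$.

| Design | Order of $\mathcal I(\lambda)$ |
|---|---|
| $J=1$; half of the groups of size $m$, half of size $2m$ | $R/m$ |
| $J=1$; half of size $m$, half of size $m+1$ | $R/m^3$ |
| $J=1$; $R-1$ pairs and one group of size $m\ge3$ | $\min(R,m)$ |
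| Common size $m$; two equally frequent types with fixed distinct variances | $R/m^2$ |

Suppose Assumptions 1, 2 and 4 hold. In each row the QMLE is asymptotically normal with valid standard errors as soon as the displayed quantity diverges. Otherwise the impossibility result of Theorem 4.1 applies.

The first row has the large group rate found by Lee (2007). The third shows that one large group among pairs suffices. In the fourth, $\mathcal H\asymp R/m^2$, so under Assumption 6 the GMM estimator attains the rate of the QMLE without observing the types.

## 6 Conclusion

The random effects QMLE needs neither bounded groups, nor a fixed number of types, nor identifying cells of positive share. With a bounded number of parameters it is consistent under a condition that no estimator can dispense with. Group specific variances can be left unrestricted, and their dispersion then identifies the peer effect.

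Some cases remain outside our results. With unbounded groups we keep $\sigma_\alpha^2$ away from zero. We do not claim that the growth condition on $p$ in Assumption 5 is necessary. For $J=R$ we need groups of at least four, and we derive the limiting distribution only for bounded sizes and strong identification.

# Appendix

## A Preliminaries

### A.1 Properties of the Matrices in the Likelihood

Let $\mathcal A$ consist of the block diagonal matrices whose $r$-th block is a linear combination of $I-\iota_r\iota_r'/m_r$ and $\iota_r\iota_r'/m_r$. We call the two coefficients the within and between eigenvalues. As KPZ observe, such matrices are symmetric and commute.

Assumption 2 gives $\sigma^2_{\epsilon,j}+m_r\sigma_\alpha^2\asymp m_r$ on $\Theta$. Hence $c\Omega_*\preceq\Omega(\theta)\preceq C\Omega_*$. Put
$$S=I-dG,\qquad T=\Omega_0\Omega(\theta)^{-1},\qquad P=S^2T=I+T\Delta,\qquad e=\Omega_0^{-1/2}U .$$
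Then $\Omega_0^{-1/2}U(\delta)=Se-\xi$. The within and between eigenvalues of $G$ are $-1/(n_r+\lambda_0)$ and $1/(1-\lambda_0)$. Those of $S$ are $b_r$ and $a$. All eigenvalues of $S$, $T$ and $P$ lie in $[c,C]$.

A *piece* is the within or the between subspace of all groups of one type, so there are $2J$ pieces. In each piece order the groups by size. For $M\in\mathcal A$ with eigenvalues $M_1,M_2,\dots$ in that order, define
$$\|M\|_v=\max_{\text{pieces}}\Big(\max_r|M_r|+\sum_r|M_{r+1}-M_r|\Big).$$
This norm is submultiplicative. We call $M$ a *multiplier* if $\|M\|_v\le C$.

On each piece the eigenvalues of $G$, $S^{\pm1}$ and $T^{\pm1}$ are bounded and monotone in $m_r$. These matrices are therefore multipliers. For the same reason $\|\Omega_0^{-1}\Omega(s)\|_v\le C\|s\|_\infty$. Consequently $\|S-I\|_v+\|T-I\|_v\le C\|\theta-\theta_0\|_\infty$.

**Lemma A.1.** *If $\Omega_0^{-1}\Omega(s)$ is the projection of $A\in\mathcal A$ on $\mathcal V$, then $\|s\|_\infty\le C\min\{\|A\|_{op},\|A\|/\sqrt{n_*}\}$. In particular, $g$ and $h$ are multipliers.*

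*Proof.* Let $V_0,\dots,V_J$ be the basis of $\mathcal V$ corresponding to $s_0,\dots,s_J$. The matrices $V_1,\dots,V_J$ are orthogonal and positive semidefinite, with $\|V_j\|^2\asymp\operatorname{tr}V_j\asymp N_j$. At least half of $\|V_j\|^2$ comes from its within part. The matrix $V_0$ has no within part, and its between eigenvalues lie in $[c,C]$.

Let $\tilde V_0=V_0-\sum_jc_jV_j$ be the residual of $V_0$ on $V_1,\dots,V_J$. The preceding facts give $\|\tilde V_0\|^2\ge\frac12\|V_0\|^2\ge cR$ and $0\le c_j\le CR_j/N_j$. Hence $\tilde V_0$ has trace norm at most $CR$. Both bounds now follow from
$$s_0=\frac{\operatorname{tr}(A\tilde V_0)}{\|\tilde V_0\|^2},\qquad s_j=\frac{\operatorname{tr}(AV_j)}{\|V_j\|^2}-c_js_0.\qquad\blacksquare$$

### A.2 Bounds and Limits for Linear Quadratic Forms

Let $\zeta$ stack all $\alpha_r$ and $\epsilon_{ir}$. Then $U=H\zeta$ for a zero-one matrix $H$ with $HH'=\Omega_*$. Thus $e=F\zeta$, where $F=\Omega_0^{-1/2}H$ and $\|F\|_{op}\le C$.

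For $A\in\mathcal A$ and $x\in\mathbb R^N$ put $Q(A)=e'Ae-\operatorname{tr}A$, $B=F'AF$ and $v=F'x$. Let $\kappa_i^{(s)}$ be the $s$-th cumulant of $\zeta_i$. Independence gives
$$\operatorname{Var}(Q(A)+x'e)=2\|A\|^2+\|x\|^2+\sum_i\big(\kappa_i^{(4)}B_{ii}^2+2\kappa_i^{(3)}B_{ii}v_i\big)\le C(\|A\|^2+\|x\|^2).\tag{A.1}$$

Define the linear spaces
$$\mathcal M=\mathcal V+\operatorname{span}(G,G^2),\qquad\mathcal X=\operatorname{span}(\tilde Z,\gamma)+\mathcal M\eta.$$
Since $I\in\mathcal V$, we have $g,h,\Delta\in\mathcal M$ and $\eta,\xi,\Delta\eta\in\mathcal X$ for every $\delta$.

**Lemma A.2.** *There is a random variable $\rho$ with $E\rho^2\le Cp$ such that, simultaneously for all $M\in\mathcal A$, $A\in\mathcal M$ and $x\in\mathcal X$,*
$$|Q(MA)|\le\rho\|M\|_v\|A\|,\qquad|x'Me|\le\rho\|M\|_v\|x\|.$$

*Proof.* Fix a piece, and let $\Pi_r$ project on the part of it that belongs to group $r$. The restriction of $\mathcal M$ to the piece has an orthonormal basis $\{A_l\}$ with at most four elements.

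For $A$ in this restriction, $Q(MA)=\sum_rM_rQ(\Pi_rA)$. Summation by parts and Cauchy–Schwarz bound its absolute value by $\|M\|_v\|A\|\rho_1$, where
$$\rho_1^2=\sum_l\max_t\Big(\sum_{r\le t}Q(\Pi_rA_l)\Big)^2 .$$
The inner summands are independent and centered. Doob's $L^2$ inequality and (A.1) give $E\rho_1^2\le C$.

The restriction of $\mathcal X$ to the piece has dimension at most $k+5$. The same argument for linear forms gives a variable $\rho_2$ with $E\rho_2^2\le C(k+1)$. Let $\rho^2$ be the sum of $\rho_1^2+\rho_2^2$ over the $2J$ pieces, and apply Cauchy–Schwarz across pieces. ∎

**Lemma A.3.** *Let Assumptions 1, 2 and 4 hold. Let $A\in\mathcal A$ and $x$ be nonrandom, with $2\|A\|^2+\|x\|^2=1$. Then $\operatorname{Var}(Q(A)+x'e)\asymp1$. If also $\varepsilon_N:=\|A\|_{op}+\|\Omega_0^{1/2}x\|_\infty\to0$, the standardized form converges in distribution to $N(0,1)$.*

*Proof.* Let $w_r^2$ be the contribution of group $r$ to $2\|A\|^2+\|x\|^2$. Dropping the group index, the term $L_r$ of this group in $Q(A)+x'e$ is the centered version of
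$$A_1\Big(\sum_i\epsilon_i^2-m\bar\epsilon^2\Big)+A_2(\alpha+\bar\epsilon)^2+x_1'\epsilon+x_2(\alpha+\bar\epsilon).$$
Here $x_1'\iota=0$ and $nA_1^2+A_2^2+\|x_1\|^2+x_2^2\asymp w_r^2$. The term splits into four uncorrelated parts:
$$\text{(I)}\ \sum_i\Big[\Big(\frac{nA_1}m+\frac{A_2}{m^2}\Big)(\epsilon_i^2-\sigma_r^2)+\Big(x_{1i}+\frac{x_2}m\Big)\epsilon_i\Big],\qquad\text{(II)}\ A_2(\alpha^2-\sigma_{\alpha0}^2)+x_2\alpha,$$
$$\text{(III)}\ 2A_2\alpha\bar\epsilon,\qquad\text{(IV)}\ \Big(\frac{A_2}{m^2}-\frac{A_1}m\Big)\sum_{i\ne l}\epsilon_i\epsilon_l .$$

By Assumption 4(c), the variance of (I) is at least $c[m(nA_1/m+A_2/m^2)^2+\|x_1\|^2+x_2^2/m]$. We also have $\operatorname{Var}L_r\ge c(A_2^2+x_2^2)$. For bounded sizes this follows from (I) and (III), since $\sigma_{\alpha0}^2\ge c$ by Assumption 4(a). Otherwise it follows from (II). Together these bounds give $\operatorname{Var}L_r\ge cw_r^2$. With (A.1) this proves the first claim.

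For the second claim choose $m^*\to\infty$ so slowly that $(m^*)^{2+2\tau}\varepsilon_N^\tau\to0$.

In groups with $m_r>m^*$, discard (III) and (IV). Their total variance is at most $C\sum w_r^2/m_r\le C/m^*$. What remains of these groups consists of independent terms $B_{ii}(\zeta_i^2-E\zeta_i^2)+v_i\zeta_i$. We have $|B_{ii}|\le C\varepsilon_N$. Also $|v_i|\le C\varepsilon_N$, because $v=H'\Omega_0^{-1}(\Omega_0^{1/2}x)$ and $H'\Omega_0^{-1}$ has bounded absolute row sums. The absolute moments of order $2+\tau$ of these terms therefore sum to at most $C\varepsilon_N^\tau$.

In groups with $m_r\le m^*$, treat $L_r$ as one summand. Its $L^{2+\tau}$ norm is at most $Cm^*w_r$, and $w_r\le C\sqrt{m^*}\varepsilon_N$. The corresponding moments sum to at most $C(m^*)^{2+2\tau}\varepsilon_N^\tau$. Lyapunov's theorem now applies. ∎

We also use the inequality of von Bahr and Esseen (1965): for independent centered variables and $1\le s\le2$, $E|\sum_iX_i|^s\le2\sum_iE|X_i|^s$.

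## B Proofs of Lemmas 2.1, 2.2 and 3.1

**Proof of Lemma 2.1.** Without covariates, the residual of member $i$ is
$$a\alpha_r+b_r\epsilon_{ir}+\phi_r\epsilon_{+r},\qquad\epsilon_{+r}=\sum_l\epsilon_{lr},\qquad\phi_r=\frac{a-b_r}{m_r}=\frac{a-1}{n_r+\lambda_0}.\tag{B.1}$$
Hence
$$E\nu_r^{(1)}=c_\alpha+(2b_r\phi_r+m_r\phi_r^2)\sigma_r^2=c_\alpha+(a-1)\psi_r .$$

Next, $\mathcal I^w$ is a sum of weighted variances:
$$\mathcal I^w=\sum_j\min_x\sum_{D_r=j}n_r\Big(\frac1{n_r}-x\Big)^2=\sum_j\frac{\sum_{D_r=D_s=j}n_rn_s(1/n_r-1/n_s)^2}{2(N_j-R_j)}.\tag{B.2}$$
If $\sigma_r^2=\sigma_s^2$, then
$$\psi_r-\psi_s=\sigma_r^2\Big(\frac1{n_r+\lambda_0}-\frac1{n_s+\lambda_0}\Big)(a+b_r+b_s-1).$$
Since $\max(a,b_r)\ge1$, the last factor lies in $[c,C]$. Thus $|\psi_r-\psi_s|\asymp|1/n_r-1/n_s|$ for groups with equal variances. If instead $m_r=m_s$, then $|\psi_r-\psi_s|\asymp|\sigma_r^2-\sigma_s^2|/m_r$.

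Claims (i)–(iii) follow from these two comparisons and (B.2), on expressing unweighted variances through pairwise differences. Under the assumptions of KPZ there are at least $cR^2$ pairs with $|\psi_r-\psi_s|\ge c$, and $R\asymp N$. This gives (iv). ∎

**Proof of Lemma 2.2.** Let $\kappa_r$ be the average fourth cumulant of the $\epsilon_{ir}$ in group $r$. Independence gives
$$\tfrac12E\langle\epsilon_1\epsilon_{+r}(\epsilon_3-\epsilon_4)^2\rangle_r=\sigma_r^4,\qquad\tfrac12E\langle\epsilon_{+r}^2(\epsilon_3-\epsilon_4)^2\rangle_r=m_r\sigma_r^4+\kappa_r,$$
$$E\langle\epsilon_{+r}(\epsilon_2-\epsilon_3)^2(\epsilon_2-\epsilon_4)\rangle_r=\kappa_r .$$
By (B.1), differences of residuals equal $b_r$ times differences of the $\epsilon_{ir}$. Therefore
$$E\nu_r^{(2)}=b_r^2\big(\sigma_r^2E\nu_r^{(1)}+\phi_r^2\kappa_r\big),\qquad E\nu_r^{(3)}=b_r^3\phi_r\kappa_r .$$
All three means vanish at the truth, where $c_\alpha=\phi_r=0$.

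Since $\phi_r=(a-1)\pi_rb_r$, the last bracket in (1) equals $b_r^2\sigma_r^2E\nu_r^{(1)}$. Since $m_r\pi_r=1+(1-\lambda)\pi_r$, the first bracket equals $(2b_r\phi_r+m_r\phi_r^2)/b_r^2$. Their product is $(E\nu_r^{(1)}-c_\alpha)E\nu_r^{(1)}$, which proves (1). ∎

**Proof of Lemma 3.1.** The residual of $\Delta$ on $\mathcal V$ is $-2dg+d^2h$. The residual of $\xi$ on $\tilde Z$ is $d\eta$. The projections themselves can be set to zero by choice of the variances and $\beta$, which gives the minimum in (a).

Now apply Lemma A.1 to the terms of
$$\Omega_0^{-1}(\Omega(\theta)-\Omega_0)=-2dG+d^2G^2-\Delta .$$
At the minimizer $\Delta$ is orthogonal to $\mathcal V$, which completes (a). For general $\delta$ we obtain the first bound in (c). The second follows from the definition of $\xi$.

For (b), put $x_r=\sigma_r^2b_r^2-\sigma^2_{\epsilon,D_r}$. The within and between eigenvalues of $\Delta$ are
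$$\frac{x_r}{\sigma_r^2}\qquad\text{and}\qquad\frac{c_\alpha+(a-1)\psi_r+x_r/m_r}{\sigma_{\alpha0}^2+\sigma_r^2/m_r}.$$
The denominators lie in $[c,C]$, and $|x_r|/m_r\le\sqrt{n_r}|x_r|/2$. Hence
$$\|\Delta\|^2\asymp\sum_rn_rx_r^2+\sum_r(c_\alpha+(a-1)\psi_r)^2 .$$

The first sum is minimized over the $\sigma^2_{\epsilon,j}$. Its minimum is of order $d^2\mathcal I^w$, by (B.2) and $|b_r^2-b_s^2|\asymp|d|\,|1/n_r-1/n_s|$. The second sum is minimized over $\sigma_\alpha^2$, with minimum $(a-1)^2\mathcal I^b(\lambda)$. This proves (b) for $d\neq0$, and the case $d=0$ follows by continuity. ∎

## C Proofs of Theorems 4.1–4.4

### C.1 Proof of Theorem 4.1

Substituting $\Omega_0^{-1/2}U(\delta)=Se-\xi$ into the likelihood gives
$$2[\ln L(\delta_0)-\ln L(\delta)]=\big[\operatorname{tr}(P-I-\ln P)+\xi'T\xi\big]+Q(T\Delta)-2\xi'STe .$$
The eigenvalues of $P$ and $T$ lie in $[c,C]$, and $P-I=T\Delta$. The bracket on the right is thus of exact order $K(\delta)$. The other terms have mean zero, and Lemma A.2 bounds them by $C\rho\sqrt{K(\delta)}$ for all $\delta$ at once. The left side is nonpositive at $\hat\delta$, so
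$$K(\hat\delta)\le C\rho^2 .\tag{C.1}$$
Together with Lemma 3.1(a), this proves (a) and the sufficiency claim in (b).

Under Gaussian errors, the Kullback–Leibler divergence of the law at $\delta_0$ from that at $\delta_1$ is half the bracket. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $\Pr_0(\mathcal E)+\Pr_1(\mathcal E^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $\mathcal E$. Hence, at one of the two points, any estimator errs by at least $|\lambda_1-\lambda_0|/2$ with probability at least $\frac14\exp(-CK(\delta_1))$.

If (2) fails, we can choose $\delta_1$ along a subsequence with $K(\delta_1)$ bounded and $|\lambda_1-\lambda_0|$ bounded away from zero. This completes (b).

For (c), take $d=c(1+\mathcal I_0)^{-1/2}$ and let $\delta_1$ be the minimizer in Lemma 3.1(a). For small $c$ it is admissible, and $K(\delta_1)\le d^2\overline{\mathcal I}\le C$. This gives the lower bound, and it shows that (2) fails unless $\mathcal I_0\to\infty$. The remaining claims follow from $K(\delta)\ge d^2\underline{\mathcal I}$, part (a) and $|d|\le2$. ∎

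### C.2 Proof of Theorem 4.2

The score at $\delta_0$ in direction $t=(t_\lambda,t_\sigma',t_\beta')'$ is $Q(A_t)+x_t'e$, where
$$A_t=t_\lambda G+\tfrac12\Omega_0^{-1}\Omega(t_\sigma),\qquad x_t=t_\lambda\gamma+\tilde Zt_\beta,\qquad t'\Gamma t=2\|A_t\|^2+\|x_t\|^2.\tag{C.2}$$
The last formula is the Gaussian information equality. It applies because $\Gamma$ depends only on the first two moments.

The direction with $(A_t,x_t)=(g,\eta)$ has $t_\lambda=1$ and is $\Gamma$-orthogonal to all nuisance directions. Consequently
$$\Xi_{\lambda\lambda}=\operatorname{Var}(Q(g)+\eta'e)/\mathcal I_0^2 .\tag{C.3}$$
From now on $d,S,T,P,\Delta$ and $\xi$ are evaluated at $\hat\delta$.

**Orders of magnitude.** By (C.1), $\|\Delta\|+\|\xi\|\le C\rho=O_p(\sqrt p)$ and $d=O_p(\sqrt{p/\underline{\mathcal I}})$. Lemma 3.1(c) and Assumption 5 give $\|\hat\theta-\theta_0\|_\infty\to_p0$.

Since $\Lambda$ contains an interval of fixed length around $\lambda_0$, we have $\|g\|+\|h\|+\|\eta\|\le C\overline{\mathcal I}^{1/2}$. Put
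$$r_N=|d|(\|g\|+\|h\|+\|\eta\|)+(1+\omega)\rho .$$
Assumption 5 then yields
$$(1+\rho)r_N=O_p\Big(p\sqrt{\overline{\mathcal I}/\underline{\mathcal I}}+p\omega\Big)=o_p(\mathcal I_0^{1/2}),\qquad d^2\|h\|=o_p(1).\tag{C.4}$$

In group $r$, the within and between parts of $\eta$ have squared norms at most $Cn_r\omega^2$ and $C\omega^2$. Hence $\|\Delta\eta\|\le C\omega\|\Delta\|$.

**First order conditions.** With probability tending to one $\hat\theta$ is interior. With $\hat u=Se-\xi$, the first order conditions are
$$\hat u'T(\gamma+Ge)=\operatorname{tr}(GS^{-1}),\qquad\tilde Z'T\hat u=0,\qquad\hat u'T^2V\hat u=\operatorname{tr}(TV)\ \text{ for all }V\in\mathcal V.\tag{C.5}$$
The second allows us to replace $\gamma$ by $\eta$ in the first. In the third choose $\hat V=(G-g)-d(G^2-h)$, which is a multiplier. Define
$$\hat A=GS^{-1}-T\hat V=S^{-2}\big(g-dh-T\hat V\Delta\big).$$
Subtracting the third condition from the first and expanding $\hat u$ gives
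$$0=Q(P\hat A)+\operatorname{tr}(\Delta T\hat A)+\eta'STe-\eta'T\xi+\xi'(2ST^2\hat V-TG)e-\xi'T^2\hat V\xi.\tag{C.6}$$

**Linearization.** We have $S=I-dG$, $S^{-1}=I+dGS^{-1}$ and $T=S^{-2}(I+T\Delta)$. Any fixed product of these matrices thus has the form $I+dM_1+M_2\Delta$, with multipliers $M_i$. Because $g$ is a multiplier, each of $\hat A$, $T\hat A$ and $P\hat A$ has the form
$$g+dM_1g+dM_2h+M_3\Delta.\tag{C.7}$$

Lemma A.2 holds simultaneously for all its arguments, so it applies to these random multipliers. With Cauchy–Schwarz it shows that, up to errors bounded by $C\rho r_N$, the six terms in (C.6) equal
$$Q(g),\quad\operatorname{tr}(\Delta g),\quad\eta'e,\quad-\eta'\xi,\quad0,\quad0 .$$
Now $\operatorname{tr}(\Delta g)=-2d\|g\|^2+d^2\operatorname{tr}(hg)$ and $\eta'\xi=d\|\eta\|^2$. By (C.4),
$$\mathcal I_0(\hat\lambda-\lambda_0)=Q(g)+\eta'e+o_p(\mathcal I_0^{1/2}).$$
Lemma A.3 applies to $(g,\eta)/\sqrt{\mathcal I_0}$, because $(\|g\|_{op}+\omega)/\sqrt{\mathcal I_0}\to0$. In view of (C.3) and (A.1), this proves (a).

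**The full parameter vector.** Let $p$ be bounded, so that $\rho=O_p(1)$, and let $t'\Gamma t=1$. We claim that
$$-\operatorname{tr}(A_t\Delta)+x_t'\xi=Q(A_t)+x_t'e+o_p(1).\tag{C.8}$$
The pair $(A_t,x_t)$ is an orthogonal sum of $t_\lambda(g,\eta)$, $(V,0)$ and $(0,x)$. Here $V\in\mathcal V$, $x$ lies in the column space of $\tilde Z$, and each of $t_\lambda^2\mathcal I_0$, $\|V\|$ and $\|x\|$ is at most one.

The linearization above gives (C.8) for the first component. For the other two, (C.5) reads
$$Q(PTV)+\operatorname{tr}(T^2V\Delta)-2\xi'ST^2Ve+\xi'T^2V\xi=0,\qquad x'TSe=x'T\xi .$$
We have $\|S-I\|_v+\|T-I\|_v\to_p0$, and Lemma A.1 gives $\|V\|_v\le C/\sqrt{n_*}$. Lemma A.2 now yields (C.8).

The direction $\hat\delta-\delta_0$ corresponds in (C.2) to the pair $(\frac12(d^2G^2-\Delta),\xi)$. Thus $t'\Gamma(\hat\delta-\delta_0)$ differs from the left side of (C.8) by at most $d^2\|G^2\|\le Cd^2\sqrt R=o_p(1)$. Moreover,
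$$\|A_t\|_{op}+\|\Omega_0^{1/2}x_t\|_\infty\le C(1+\omega)\mathcal I_0^{-1/2}+Cn_*^{-1/2}+\ell^{1/2}\to0 .$$
Apply Lemma A.3 with $t$ proportional to $\Gamma^{-1}w$. ∎

### C.3 Proof of Theorem 4.3

**Cumulant estimates.** We show that each estimate is consistent, with error probabilities that vanish uniformly over types.

Consider first the averages based on the true errors. The $f$'s are independent across groups and have bounded moments of order $1+\tau/2$. The von Bahr–Esseen inequality handles the averages for $\alpha$. For fixed $m^*$ it also handles the centered contribution of groups with $m_r\le m^*$ to the type averages, since their weights are at most $m^*/n_*$.

For larger groups and $s=3,4$, the $L^1$ distance between $M_{s,r}$ and $m_r^{-1}\sum_i\epsilon_{ir}^s$ is at most $Cm_r^{-1/2}$. Applying the von Bahr–Esseen inequality within the group gives $E|f_r^{(s)}-Ef_r^{(s)}|\le Cm_r^{-c}$. Letting $m^*\to\infty$ completes the argument for the true errors.

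Next, $U(\hat\delta)-U=-dGU-\mu$ with $\mu=\Omega_0^{1/2}\xi$. The entries of $GU$ have bounded fourth moments. Theorem 4.2 gives $d=O_p(\mathcal I_0^{-1/2})$, so
$$\|\mu\|_\infty\le|d|\omega+\sqrt\ell\,\|\xi\|=o_p(1).$$
It follows that
$$\sum_r\Big[\bar\mu_r^4+\sum_i(\mu_{ir}-\bar\mu_r)^4\Big]\le C\|\mu\|_\infty^2\|\xi\|^2=o_p(n_*).$$
Group means enter the type averages only when $m_r=2$. Hölder's inequality and $\|\hat\theta-\theta_0\|_\infty\to_p0$ therefore show that using residuals and estimated variances changes each average by $o_p(1)$, uniformly in the same sense. After truncation, $\max_iE|\hat\kappa_i^{(s)}-\kappa_i^{(s)}|\to0$.

**The variance formula.** Let $(A,x)$ be nonrandom with bounded norm. Suppose an estimated pair lies within $o_p(1)$ of it. The estimate of $F$ is $T^{1/2}F$, and $\|T-I\|_{op}\to_p0$. Since the estimated cumulants are bounded, the estimate of (A.1) differs from its true value by at most
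$$o_p(1)+\sum_i\big(|\hat\kappa_i^{(3)}-\kappa_i^{(3)}|+|\hat\kappa_i^{(4)}-\kappa_i^{(4)}|\big)(B_{ii}^2+v_i^2).$$
The last sum has vanishing expectation. It remains to show that the estimated pairs are close to the true ones.

**Estimated directions.** At $\hat\delta$, the objects $G$, $\mathcal V$, $\tilde Z$ and $\gamma$ become
$$GS^{-1},\qquad T\mathcal V,\qquad T^{1/2}\tilde Z,\qquad T^{1/2}(\gamma+GS^{-1}\xi).$$
Thus $\hat g$ is the residual of $\hat A$ on $T\mathcal V$. By (C.7) and (C.4), $\|\hat A-g\|=o_p(\mathcal I_0^{1/2})$. The projection of $g$ on $T\mathcal V$ has norm at most $C\|T-I\|_{op}\|g\|$, because $\operatorname{tr}(gTV)=\operatorname{tr}(g(T-I)V)$. Hence $\|\hat g-g\|=o_p(\mathcal I_0^{1/2})$.

Likewise $\hat\eta$ is the residual of $T^{1/2}(\eta+GS^{-1}\xi)$ on $T^{1/2}\tilde Z$, and the same argument gives $\|\hat\eta-\eta\|=o_p(\mathcal I_0^{1/2})$. By (C.3), $\hat\Xi_{\lambda\lambda}/\Xi_{\lambda\lambda}\to_p1$.

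Under the conditions of Theorem 4.2(b), decompose a direction with $t'\Gamma t=1$ as before. Its estimated pair is
$$\Big(t_\lambda[\hat A-dT(G^2-h)]+TV,\ \ T^{1/2}(x_t+t_\lambda GS^{-1}\xi)\Big).$$
This lies within $o_p(1)$ of $(A_t,x_t)$, since $|t_\lambda d|\,\|G^2-h\|=O_p(\sqrt R/\underline{\mathcal I})$.

Polarization gives $\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\to_p0$ and $\Gamma^{-1/2}(\hat\Upsilon-\Upsilon)\Gamma^{-1/2}\to_p0$. By Lemma A.3, $c\Gamma\preceq\Upsilon\preceq C\Gamma$. Hence $w'\hat\Xi w/w'\Xi w\to_p1$. ∎

### C.4 Proof of Theorem 4.4

**Stochastic error.** We first show that
$$E\sup_\vartheta\|q(\vartheta)-Eq(\vartheta)\|\le C.\tag{C.9}$$
The centered first block is $X'\Omega_*^{-1}(I-dG)U$. It is affine in $d$, with coefficients of bounded variance.

Each $\nu_r^{(l)}$ is a polynomial in $\vartheta$ of degree at most four, whose coefficients have bounded second moments. Every other centered entry of $q$ is thus a finite sum of bounded monomials in $\vartheta$, each multiplied by a function $f(\lambda)=\sum_rw_r(\lambda)L_r$. The $L_r$ are independent and centered with bounded variances, and $\sum_r[w_r(\lambda)^2+(\partial_\lambda w_r(\lambda))^2]\le C$.

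Now use $\sup|f|\le|f(\lambda_0)|+\int|\partial_\lambda f|$, integrating over the convex hull of $\Lambda$. This proves (C.9). The same argument applies to the first derivatives of $q$.

**Identification.** Fix $\vartheta$, and let $x=\|Eq(\vartheta)\|$ and $\mu=\Omega_0^{1/2}\xi=-EU(\delta)$. The vector
$$(I-\lambda_0W)\mu=dWZ\beta_0+(I-\lambda_0W)Z(\beta-\beta_0)$$
lies in the column space of $X$. The matrix $I-\lambda_0W$ commutes with $\Omega_*$ and has eigenvalues in $[c,C]$. With $\mu_*=\Omega_*^{-1/2}\mu$, we therefore have
$$x\ge\|X'\Omega_*^{-1}\mu\|\ge\frac{\mu_*'(I-\lambda_0W)\mu_*}{\|(I-\lambda_0W)\mu_*\|}\ge c\|\xi\|,\tag{C.10}$$
the conclusion being trivial if $\mu=0$.

The residuals equal those in (B.1) minus $\mu_{ir}$, and the $\mu_{ir}$ are bounded. Removing $\mu$ changes each $E\nu_r^{(l)}$ by at most $Cm_r^{-1}\sum_i|\mu_{ir}|\le C\|\xi_r\|$, where $\xi_r$ is the $r$-th block of $\xi$. By Cauchy–Schwarz and (C.10), the last five entries of $Eq$, computed without $\mu$, are at most $Cx$ in absolute value.

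The first of these entries, together with $|\psi_r|\le C/n_r$, gives $\sqrt R|c_\alpha|\le C(x+|d|\sqrt{\mathcal H})$. Summing (1) over $r$ then yields
$$(a-1)^2\mathcal I^b(\lambda)\le\sum_r(c_\alpha+(a-1)\psi_r)^2\le Cx\big(\sqrt R|c_\alpha|+|d|\sqrt{\mathcal H}\big)\le C\big(x^2+|d|\sqrt{\mathcal H}\,x\big).$$
Also $d^2\|\eta\|^2\le\|\xi\|^2\le Cx^2$, and $\mathcal I^w=0$ because $J=R$. By Lemma 3.1(b), $d^2\underline{\mathcal I}\le C(x^2+|d|\sqrt{\mathcal H}x)$. Therefore
$$|d|\le Cx\big(\underline{\mathcal I}^{-1/2}+\mathcal H^{1/2}/\underline{\mathcal I}\big).\tag{C.11}$$

**Part (a).** We have $Eq(\vartheta_0)=0$ and $\|q(\tilde\vartheta)\|\le\|q(\vartheta_0)\|$. The value of $x$ at $\tilde\vartheta$ is thus at most twice the supremum in (C.9). The claim follows from (C.11).

**Part (b).** Here $\mathcal H\asymp R\asymp N$ and $\|\gamma\|\le C\sqrt N$. Inequalities (C.10), (C.11) and the bound on $c_\alpha$ imply
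$$\|Eq(\vartheta)\|\ge c\sqrt N\|\vartheta-\vartheta_0\|.$$
Hence $\tilde\vartheta-\vartheta_0=O_p(N^{-1/2})$, and $D=E\,\partial q(\vartheta_0)/\partial\vartheta'$ has smallest singular value at least $c\sqrt N$.

The first two derivatives of $Eq$ are $O(\sqrt N)$. By the derivative version of (C.9), $\partial q/\partial\vartheta'=D+O_p(1)$ uniformly between $\vartheta_0$ and $\tilde\vartheta$. The first order condition $\tilde D'q(\tilde\vartheta)=0$ then gives
$$\tilde\vartheta-\vartheta_0=-(D'D)^{-1}D'q(\vartheta_0)+o_p(N^{-1/2}).$$
Let $\Psi_N$ be $N$ times the variance of the leading term.

Put $w_r=R^{-1/2}+\|X_r\|$, where $X_r$ is the $r$-th block of $X$. Then $\max_rw_r\to0$ and $\sum_rw_r^2\le C$. At $\vartheta_0$ no error enters $q_r$ with a power above three. By independence, $q_r(\vartheta_0)$ has $L^{8/3}$ norm at most $Cw_r$. Lyapunov's theorem gives the normal limit.

The von Bahr–Esseen inequality gives $\sum_rq_r(\vartheta_0)q_r(\vartheta_0)'-\operatorname{Var}q(\vartheta_0)\to_p0$. Finally, $E\sup_\vartheta\|\partial q_r/\partial\vartheta'\|^2\le Cw_r^2$, so $\sum_r\|q_r(\tilde\vartheta)-q_r(\vartheta_0)\|^2=O_p(1/N)$. This proves consistency of the variance estimator.

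**Part (c).** We use the standard method of two mixtures (Tsybakov, 2009, Chapter 2). Let $m=n+1$ be the common size. A group is described by $n$ orthonormal within contrasts of its outcomes, each with variance $v_w$, and its mean outcome, with variance $v_b$. Denote their joint Gaussian density by $\varphi(v_w,v_b)$.

Fix a homoscedastic interior point of $\Theta$, with peer effect $\lambda^\circ$ and implied variances $(v_w^\circ,v_b^\circ)$. Put $\chi=(1+\lambda/n)^2/[m(1-\lambda)^2]$. For $\lambda$ near $\lambda^\circ$, small $s>0$ and independent fair signs $\varsigma_r$, set
$$\sigma_r^2=(1+\lambda/n)^2(v_w^\circ+s\varsigma_r),\qquad\sigma_\alpha^2=(1-\lambda)^2(v_b^\circ-\chi v_w^\circ).$$
These parameters lie in $\Theta$. With probability tending to one $|R^{-1}\sum_r\varsigma_r|\le1/2$, and then $\underline{\mathcal I}\ge cRs^2$ by Lemmas 2.1(ii) and 3.1(b). Choose $s^2=Ct/R$ so that this lower bound is at least $t$. Since $t\le cR$, $s$ can be kept small.

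After averaging over the signs, the groups are i.i.d. with density
$$f_\lambda=\tfrac12\varphi(v_w^\circ+s,\,v_b^\circ+\chi s)+\tfrac12\varphi(v_w^\circ-s,\,v_b^\circ-\chi s).$$
Its derivative $\partial_\lambda f_\lambda$ is $(s/2)\,\partial_\lambda\chi$ times the difference of $\partial\varphi/\partial v_b$ at the two arguments.

Let $z$ be the sum of squares of the $m$ coordinates, standardized by $(v_w^\circ,v_b^\circ)$. For small $s$ all variances lie within ten percent of these values. The mean value theorem then gives
$$|\partial_\lambda f_\lambda|\le Cs^2(1+z^2)\exp(-z/2.2),\qquad\text{while}\qquad f_\lambda\ge c\exp(-z/1.8).$$
Hence $\int(\partial_\lambda f_\lambda)^2/f_\lambda\le Cs^4$. The squared Hellinger distance between $f_\lambda$ and $f_{\lambda^\circ}$ is therefore at most $Cs^4(\lambda-\lambda^\circ)^2$.

It follows that the two laws of the sample differ in total variation by at most $C\sqrt R\,s^2|\lambda-\lambda^\circ|$. This is at most $1/2$ when $|\lambda-\lambda^\circ|=2c\min\{1,\sqrt R/t\}$ with $c$ small. Under one of the two mixtures, any estimator then errs by at least half this distance with probability at least $1/4$. The sign vectors with $\underline{\mathcal I}<t$ have vanishing probability, which proves (c). ∎
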